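# Sublinear sampling for the Lovász ϑ graph kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász ϑ kernel describes a graph by the average Lovász value of its vertex subsets of each size. Johansson, Jethava, Dubhashi and Bhattacharyya proved that $O(n\log n/\varepsilon^2)$ random subsets estimate each average within a factor $1\pm\varepsilon$. We show that $O(\vartheta(G)^{1/3}\log^{11/3}n/\varepsilon^2)$ subsets suffice for the same estimator, for every graph, every optimal labelling and every subset size. The worst-case exponent of $n$ thus falls from $1$ to $1/3$. Outside logarithmically many short intervals of sizes, polylogarithmically many subsets suffice. For the variant of the kernel defined by one-sided cones, we determine the worst-case relative variance up to a constant factor.

## 1. Introduction

Many graph kernels are sums over exponentially many substructures and are computed by sampling. One example is the Lovász ϑ kernel of Johansson et al. (2014). It labels the vertices of a graph $G$ by unit vectors attaining the Lovász number $\vartheta(G)$, and assigns to each vertex subset $B$ a value $\vartheta_B$ measuring how widely its labels are spread. With the linear base kernel, the $d$-th feature $\varphi(d)$ is the mean of $\vartheta_B$ over subsets of size $d$.

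Theorem 1 of Johansson et al. states that $O(n\log n/\varepsilon^2)$ uniform samples estimate $\varphi(d)$ within a factor $1\pm\varepsilon$, with failure probability $O(1/n)$. The factor $n$ is the range of $\vartheta_B$, which enters through a Chernoff bound. To reduce it, one has to show that the mean cannot be carried by very rare subsets with very large values.

**Main contributions** We prove that a random $d$-subset satisfies $\vartheta_B=O(\varphi(d)^{3/2}\log^4 n)$ with high probability, see Section 4. It follows that

$$O\!\left(\min\Big\{\frac nd,\ \vartheta(G)^{1/3}\log^{8/3}n\Big\}\,\frac{\log n}{\varepsilon^2}\right)$$

samples suffice, see Section 3.1. Suppressing logarithms, this is $\tilde O(n^{1/3}/\varepsilon^2)$ for every graph. All $n$ coordinates together can be estimated from $\tilde O(n^{1/3}/\varepsilon^3)$ Lovász values, whereas applying the earlier bound to each coordinate uses $\tilde O(n^2/\varepsilon^2)$.

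In Section 5 we show that most coordinates need only polylogarithmically many samples.

These results concern the Lovász value as Johansson et al. define it, which ignores the signs of the labels. Their description in terms of enclosing cones also suggests a one-sided version. In Section 6 we show that its worst-case relative variance is $\Theta(n/d)$ for $2\le d\le n/12$, so the two versions have different sample complexities.

## 2. Graph kernels and sampling

This section places the results among earlier work and credits the tools we use.

Shervashidze et al. (2009) gave sample bounds for the graphlet kernel, whose features are frequencies of subgraphs of bounded size. The features of Johansson et al. (2014) involve subsets of all sizes, and their range grows with $n$. Later work extended the underlying embeddings to weighted graphs (Johansson et al., 2015), and the kernel is reviewed by Nikolentzos et al. (2021). We know of no earlier improvement of its sample bound.

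The Lovász value is an inverse squared margin, and Lemma 3 is a margin bound localized near a subspace. Its covering argument uses the perceptron, following Zhang (2002). The coupling in Lemma 4 is the sequential coupling of Marton (1996), which is closely related to the convex distance inequality of Talagrand (1995). We apply it to sets that change as the coupling runs. Lemma 5 needs a small-ball estimate for a martingale with nearly Gaussian steps, which we prove by Lindeberg replacement. Related estimates for controlled martingales were studied by Gurel-Gurevich et al. (2014) and Armstrong & Zeitouni (2016).

Section 5 combines the sign lemma of Bang (1951) with an exponential form of the Hamming distance argument of Grimmett & Piza (1997). Alon et al. (2024) prove a related inequality comparing two sampling rates.

## 3. Lovász values of random subsets

In this section we fix notation and derive the sample bound from a tail estimate. Throughout, $G=(V,E)$ has $n\ge3$ vertices and $L=\log n$. The letters $C,c$ denote positive absolute constants that may change from line to line.

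An orthonormal labelling of $G$ is a family of unit vectors $(u_i)_{i\in V}$ in which distinct non-adjacent vertices have orthogonal labels.

**Definition 1** (Lovász, 1979). The Lovász number $\vartheta=\vartheta(G)$ is the minimum of $\max_{i\in V}\langle \mathbf c,u_i\rangle^{-2}$ over orthonormal labellings and unit vectors $\mathbf c$.

We fix any labelling that attains this minimum.

**Definition 2** (Johansson et al., 2014). The Lovász value of a nonempty set $B\subseteq V$ is

$$\vartheta_B=\min_{\|\mathbf c\|=1}\max_{i\in B}\frac1{\langle \mathbf c,u_i\rangle^2}.$$

Call $w$ *feasible* for $B$ if $|\langle w,u_i\rangle|\ge1$ for all $i\in B$. By rescaling,

$$\vartheta_B=\min\{\|w\|^2: w\text{ is feasible for }B\}. \tag{1}$$

We set $\vartheta_\emptyset=0$. The value is increasing in $B$, and $1\le\vartheta_B\le\vartheta\le n$ for nonempty $B$.

Let $B_d$ be a uniformly random $d$-subset of $V$, and let $B^{(1)},\dots,B^{(s)}$ be independent copies. The feature and its estimator are

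$$\varphi(d)=\mathbb E\,\vartheta_{B_d},\qquad \hat\varphi(d)=\frac1s\sum_{j=1}^s\vartheta_{B^{(j)}}.$$

Note that $\varphi$ is nondecreasing. Duality gives a lower bound on it.

**Lemma 1.** *For every $d$, we have $\varphi(d)\ge d\,\vartheta/n$.*

*Proof.* By Theorem 5 of Lovász (1979), the complement of $G$ has an orthonormal labelling $(v_i)$ and a unit vector $e$ such that the numbers $x_i=\langle e,v_i\rangle^2$ sum to $\vartheta$. The vectors $u_i\otimes v_i$ are orthonormal. If $w$ is feasible for $B$, Bessel's inequality gives

$$\sum_{i\in B}x_i\le\sum_{i\in V}\langle w\otimes e,u_i\otimes v_i\rangle^2\le\|w\|^2.$$

Hence $\vartheta_B\ge\sum_{i\in B}x_i$. Now average over $B$. ∎

### 3.1. Sample complexity bound

We first record how a tail estimate controls a sample mean.

**Lemma 2.** *Let $Z\in[1,n]$ have mean $\varphi$, and suppose that $\Pr[Z>R\varphi]\le n^{-4}$ for some $R\ge1$. Let $0<\varepsilon<1$. The average $\hat\varphi$ of $s\ge20RL/\varepsilon^2$ independent copies of $Z$ satisfies $\Pr[|\hat\varphi-\varphi|\ge\varepsilon\varphi]\le6n^{-2}$.*

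*Proof.* Write $Z=Z'+Z''$ with $Z'=\min(Z,R\varphi)$. Then $\operatorname{Var}Z'\le R\varphi^2$. By Bernstein's inequality, the average of the copies of $Z'$ deviates from its mean by at least $\varepsilon\varphi/2$ with probability at most $2e^{-s\varepsilon^2/(10R)}\le2n^{-2}$. Since $\operatorname{Var}Z''\le n^{-2}$, Chebyshev's inequality bounds the corresponding probability for $Z''$ by $4n^{-2}$. ∎

The following estimate is proved in Section 4.

**Proposition 1.** *For every $1\le d\le n$,*

$$\Pr\big[\vartheta_{B_d}>C\,\varphi(d)^{3/2}L^4\big]\le n^{-4}.$$

It yields our main result.

**Theorem 1.** *For every graph on $n$ vertices, every optimal labelling, every $1\le d\le n$ and every $0<\varepsilon<1$,*

$$\Pr\big[|\hat\varphi(d)-\varphi(d)|\ge\varepsilon\varphi(d)\big]\le 6n^{-2}$$

*provided that*

$$s\ge C\min\Big\{\frac nd,\ \vartheta^{1/3}\log^{8/3}n\Big\}\frac{\log n}{\varepsilon^2}.$$

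*Proof.* The hypothesis of Lemma 2 holds with $R_1=\vartheta/\varphi(d)$, which is at most $n/d$ by Lemma 1. By Proposition 1 it also holds with $R_2=C\varphi(d)^{1/2}L^4$. Finally,

$$\min(R_1,R_2)\le R_1^{1/3}R_2^{2/3}\le C\vartheta^{1/3}L^{8/3}.\qquad∎$$

For example, $\vartheta(G(n,1/2))=O(\sqrt n)$ with high probability (Juhász, 1982), so $\tilde O(n^{1/6}/\varepsilon^2)$ samples suffice for almost all graphs.

Samples can also be shared between coordinates.

**Corollary 1.** *With probability at least $1-6/n$, all coordinates of $\varphi$ can be estimated within a factor $1\pm2\varepsilon$ from a total of $O(\vartheta^{1/3}\varepsilon^{-3}\log^{17/3}n)$ Lovász values.*

*Proof.* Draw $s=\lceil C\vartheta^{1/3}L^{11/3}/\varepsilon^2\rceil$ independent random orderings of $V$, and use their prefixes of length $d$ as the samples for coordinate $d$. Theorem 1 and a union bound control all $n$ averages.

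Along one ordering, the prefix values are nondecreasing and lie in $[1,n]$. For each power of $1+\varepsilon$ in this range, binary search finds the first prefix that reaches it, if there is one. Thus $O(L^2/\varepsilon)$ evaluations determine all prefix values within a factor $1+\varepsilon$. ∎

## 4. The upper tail of the Lovász value

In this section we prove Proposition 1. We couple a sample of unusually large value with an ordinary sample, which has a feasible vector $w$ of squared norm at most $M=2\varphi(d)$. Up to logarithms, only $M^{1/2}$ labels of the unusual sample have a small inner product with $w$. Only $M^{1/4}$ of these lie near the span of their predecessors. A perturbation of $w$ then restores feasibility, at a cost governed by this smaller number.

Let $\mu$ be the uniform probability measure on $V$, and let $Y=(Y_1,\dots,Y_N)$ consist of independent draws from $\mu$. Feasibility and the Lovász value of a sequence refer to its set of entries.

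### 4.1. Sets missed by a sample

For a vector $w$, a subspace $F$ and $0<\rho\le1$, put

$$S(w,F,\rho)=\{i\in V:\ |\langle w,u_i\rangle|<\tfrac12,\ \operatorname{dist}(u_i,F)\le\rho\}.$$

**Lemma 3.** *Fix $1\le M\le2n$, an integer $r\ge0$ and $0<\rho\le1$. With probability at least $31/32$,*

$$N\mu(S(w,F,\rho))\le C(r+\rho^2M+1)L$$

*holds for all $w$ feasible for $Y$ with $\|w\|^2\le M$, and all $F$ spanned by at most $r$ labels.*

*Proof.* There are at most $(n+1)^r$ choices of $F$. Fix one, let $V_F=\{i:\operatorname{dist}(u_i,F)\le\rho\}$, and let $u_i^\perp$ be the component of $u_i$ orthogonal to $F$. We approximate an arbitrary $w$ with $\|w\|^2\le M$ in two parts.

The ball of radius $\sqrt M$ in $F$ has a $1/8$-net of size at most $(1+16\sqrt M)^r$. Let $a$ be a net point within $1/8$ of the projection of $w$ on $F$.

Next, start from $y=0$. While some $i\in V_F$ has $|\langle w-y,u_i^\perp\rangle|>1/8$, add $\pm u_i^\perp/(8\rho^2)$ to $y$, using the sign of this inner product. Each step decreases $\|w-y\|^2$ by at least $1/(64\rho^2)$. The process therefore stops within $64\rho^2M$ steps, at one of at most $(2n+1)^{64\rho^2M}$ vectors $y\perp F$.

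We now have $|\langle w-a-y,u_i\rangle|\le1/4$ for all $i\in V_F$. The set

$$S'=\{i\in V_F:|\langle a+y,u_i\rangle|<\tfrac34\}$$

contains $S(w,F,\rho)$. If $w$ is feasible for $Y$, then $S'$ contains no entry of $Y$.

The number $K$ of possible sets $S'$ satisfies $\log K\le C(r+\rho^2M)L$. A fixed set with $N\mu(S')>\log(32K)$ is missed by $Y$ with probability at most $1/(32K)$. A union bound completes the proof. ∎

### 4.2. Coupling with a conditioned sample

In the next lemma, it matters that the sets $S_t$ may depend on the whole of $Y$.

**Lemma 4.** *Let $\mathcal D\subseteq V^N$ satisfy $\Pr[Y\in\mathcal D]\ge e^{-\Lambda}$. There is a random sequence $X\in\mathcal D$, coupled with $Y$, with the following property. Suppose each $S_t\subseteq V$ is determined by $Y$ and $X_1,\dots,X_{t-1}$, and always satisfies $N\mu(S_t)\le k$. Then*

$$\mathbb E\,\#\{t:X_t\ne Y_t,\ X_t\in S_t\}\le\Lambda+2\sqrt{k\Lambda}.$$

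*Proof.* Under the law $\mu^N(\cdot\mid\mathcal D)$, consider the density with respect to $\mu$ of coordinate $t$ given the earlier coordinates. Let $f_t$ be this density when the earlier coordinates are $X_{<t}$, and put

$$h_t=\int f_t\log f_t\,d\mu,\qquad \tau_t=\int(f_t-1)_+\,d\mu=\int(1-f_t)_+\,d\mu.$$

Draw $Y$, and construct $X$ one coordinate at a time using fresh randomness. With probability $\min(1,f_t(Y_t))$, set $X_t=Y_t$. Otherwise draw $X_t$ from the density $(f_t-1)_+/\tau_t$.

By construction, $Y_t$ is independent of $X_{<t}$. Given $X_{<t}$, the density of $X_t$ is therefore $\min(1,f_t)+(f_t-1)_+=f_t$. So $X$ has law $\mu^N(\cdot\mid\mathcal D)$, and the chain rule for relative entropy gives $\sum_t\mathbb Eh_t\le\Lambda$.

Let $g=(\sqrt{f_t}-1)_+$, so that $(f_t-1)_+=g^2+2g$. The inequality $(\sqrt x-1)^2\le x\log x-x+1$ gives $\int g^2d\mu\le h_t$. By Cauchy–Schwarz, every $S$ with $\mu(S)\le k/N$ satisfies

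$$\int_S(f_t-1)_+\,d\mu\le h_t+2\sqrt{kh_t/N}.$$

Consequently,

$$\Pr[X_t\ne Y_t,\ X_t\in S_t\mid Y,X_{<t}]\le\frac{(1-f_t(Y_t))_+}{\tau_t}\Big(h_t+2\sqrt{kh_t/N}\Big),$$

where the fraction is read as zero if $\tau_t=0$. Given $X_{<t}$, the fraction has mean at most one and $h_t$ is fixed. Take expectations, sum over $t$, and use $\sum_t\mathbb E\sqrt{h_t}\le\sqrt{N\Lambda}$. ∎

### 4.3. Restoring feasibility

The margin in the next lemma does not depend on the number $k$ of well-separated labels.

**Lemma 5.** *Let $1/n\le\rho\le1$ and $m\ge1$. Let $a_1,\dots,a_k,b_1,\dots,b_l$ be labels such that $l\le m$ and*

$$\operatorname{dist}\big(a_i,\operatorname{span}(a_1,\dots,a_{i-1})\big)\ge\rho\qquad(1\le i\le k).$$

*For every $w$ there is a vector $z$ such that*

1. *$\|z\|^2\le(k+l)/L$;*
2. *$|\langle z,u_i\rangle|\le1/4$ for all $i\in V$;*
3. *$|\langle w+z,u\rangle|\ge cL^{-1/2}\min(\rho/L,1/m)$ for all $u\in\{a_1,\dots,a_k,b_1,\dots,b_l\}$.*

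*Proof.* For a small absolute constant $c_0>0$, put

$$\sigma^2=\frac1{64\log(8n)},\qquad \delta=c_0\min\Big(\frac\rho L,\frac1m\Big),\qquad \kappa=\sigma\delta,\qquad \omega=\frac{2\delta}\rho\le\frac12.$$

We construct a random $z$ and prove (3) with margin $\kappa$.

*Construction.* Let $e_1,\dots,e_J$ be an orthonormal basis of the span of the given labels, whose first $k$ members come from Gram–Schmidt applied to $a_1,\dots,a_k$. We take $z=\sigma\sum_{i\le J}\xi_ie_i$ and choose the $\xi_i$ in order.

For $i\le k$, the number $\langle w+z,a_i\rangle$ depends only on $\xi_1,\dots,\xi_i$, and the coefficient of $\xi_i$ is at least $\sigma\rho$. Given the earlier choices, the values of $\xi_i$ for which $|\langle w+z,a_i\rangle|<\kappa$ form an interval $I_i$ of length at most $\omega$. For $i>k$, let $I_i=\emptyset$. Draw $\xi_i$ from the standard Gaussian law conditioned to avoid $I_i\cup(-I_i)$. Then (3) holds for every $a_i$.

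Write $g_v$ for the centred Gaussian density of variance $v$. The removed set has Gaussian measure at most $\omega$. Hence the conditional density $\nu_i$ of $\xi_i$ is even and satisfies

$$\nu_i\le(1+2\omega)g_1\le2g_1,\qquad |\nu_i-g_1|\le\big(2\omega+\mathbf 1_{I_i\cup(-I_i)}\big)g_1. \tag{2}$$

*The first two conditions.* We have $\mathbb E\|z\|^2\le2\sigma^2J$ and $8\sigma^2\le1/L$, so the first condition fails with probability at most $1/4$. By symmetry and (2),

$$\mathbb E[e^{t\xi_i}\mid\xi_{<i}]=\mathbb E[\cosh(t\xi_i)\mid\xi_{<i}]\le1+2(e^{t^2/2}-1)\le e^{t^2}.$$

Thus $\mathbb Ee^{t\langle z,u\rangle}\le e^{t^2\sigma^2}$ for every unit vector $u$. The second condition fails with probability at most $2ne^{-1/(64\sigma^2)}=1/4$.

*The remaining labels.* Fix $b\in\{b_1,\dots,b_l\}$, and put $s_i=\sigma\langle b,e_i\rangle$. Define

$$Z_i=\langle w,b\rangle+\sum_{j\le i}s_j\xi_j,\qquad v_i=\kappa^2+\sum_{j>i}s_j^2,\qquad Q_i=\sup_{x\in\mathbb R}\mathbb E\,g_{v_i}(Z_i+x).$$

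Then $Z_J=\langle w+z,b\rangle$, $v_J=\kappa^2$, $v_0=\kappa^2+\sigma^2$ and $Q_0=(2\pi v_0)^{-1/2}$. We claim that, for an absolute constant $C_0$ independent of $c_0$,

$$Q_i\le\Big(1+C_0\,\omega\log\frac{v_{i-1}}{v_i}\Big)Q_{i-1}. \tag{3}$$

Write $s=s_i$ and $v=v_i$, so that $v_{i-1}=v+s^2$. Condition on $\xi_{<i}$, and put $y=Z_{i-1}+x$.

If $s^2>v$, then (2) gives $\int g_v(y+s\xi)\nu_i(\xi)\,d\xi\le(1+2\omega)g_{v+s^2}(y)$. This implies (3), because the logarithm is at least $\log2$.

Suppose instead that $s^2\le v$. Since $(y+t)^2\ge y^2/2-t^2$,

$$|g_v''(y+t)|\le Cv^{-3/2}e^{-(y+t)^2/(4v)}\le Cv^{-1}e^{t^2/(4v)}g_{4v}(y).$$

By Taylor's theorem, the function $\psi(\xi)=\frac12\big(g_v(y+s\xi)+g_v(y-s\xi)\big)-g_v(y)$ therefore satisfies

$$|\psi(\xi)|\le C\frac{s^2}v\,\xi^2e^{\xi^2/4}g_{4v}(y).$$

Both $\nu_i$ and $g_1$ are even probability densities, and $\xi^2e^{\xi^2/4}g_1(\xi)$ is bounded and integrable. So (2) gives

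$$\int g_v(y+s\xi)\nu_i(\xi)\,d\xi-g_{v+s^2}(y)=\int\psi\,(\nu_i-g_1)\,d\xi\le C\omega\frac{s^2}v\,g_{4v}(y).$$

As $4v>v_{i-1}$, the density $g_{4v}$ is an average of translates of $g_{v_{i-1}}$. Hence $\mathbb E\,g_{4v}(Z_{i-1}+x)\le Q_{i-1}$. Taking expectations and using $s^2/v\le2\log(v_{i-1}/v)$ proves (3).

Multiplying the inequalities (3) gives $Q_J\le Q_0(v_0/\kappa^2)^{C_0\omega}$. For $c_0$ small we have $C_0\omega<1/2$, and so

$$\Pr[|Z_J|<\kappa]\le\frac{Q_J}{g_{\kappa^2}(\kappa)}\le\sqrt e\,\Big(\frac{\kappa^2}{v_0}\Big)^{1/2-C_0\omega}\le\sqrt e\,\delta^{1-2C_0\omega}.$$

The function $x\log(1/x)$ is increasing on $(0,1/e)$. Since $\delta\le c_0\rho/L$ and $\rho\ge1/n$,

$$\omega\log\frac1\delta\le\frac{2c_0}L\log\frac{nL}{c_0}\le2c_0\Big(2+\log\frac1{c_0}\Big).$$

For $c_0$ small enough, it follows that $\Pr[|Z_J|<\kappa]\le2\delta\le1/(4m)$. The third condition thus fails with probability at most $1/4$, and all three conditions hold together with probability at least $1/4$. ∎

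### 4.4. Proof of Proposition 1

*Passing to independent draws.* Let $N$ be the least integer such that $N$ draws from $\mu$ contain at least $d$ distinct vertices with probability at least $1/2$. One draw adds at most one vertex. By minimality, $N$ draws therefore also contain at most $d$ distinct vertices with probability at least $1/2$. Given its size, the set of entries of $Y$ is uniform.

Put $M=2\varphi(d)\in[2,2n]$. Monotonicity and Markov's inequality give $\Pr[\vartheta_Y\le M]\ge1/4$.

Suppose that $\Pr[\vartheta_{B_d}>T]>n^{-4}$. We must show that $T<CM^{3/2}L^4$. By monotonicity, $\Pr[\vartheta_Y>T]\ge n^{-4}/2$. Lemma 4, with $\Lambda=5L$, couples $Y$ with a sequence $X$ that always satisfies $\vartheta_X>T$.

Set

$$\rho=M^{-1/4},\qquad r=\lceil C_1L\sqrt M\rceil,\qquad m=\lceil C_2L^{3/2}M^{1/4}\rceil,$$

where the absolute constants $C_1$ and $C_2$ are chosen below, in this order. Let $\mathcal G$ be the event that $\vartheta_Y\le M$ and that the conclusion of Lemma 3 holds for both parameter pairs $(0,1)$ and $(r,\rho)$. It is determined by $Y$, and $\Pr[\mathcal G]\ge3/16$. On $\mathcal G$, choose a vector $w=w(Y)$ feasible for $Y$ with $\|w\|^2\le M$. Off $\mathcal G$, all sets $S_t$ below are taken to be empty.

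*Counting close labels.* Call a time $t$ *close* if $|\langle w,u_{X_t}\rangle|<1/2$. At a close time, $X_t\ne Y_t$. Apply Lemma 4 with $S_t=S(w,\{0\},1)$, which satisfies $N\mu(S_t)\le CML$. We obtain

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\#\{\text{close times}\}\big]\le CL\sqrt M.$$

Choose $C_1$ so that, by Markov's inequality, the probability that $\mathcal G$ holds with more than $r$ close times is at most $1/16$.

*Counting dependent labels.* Let $F_t$ be the span of the labels $u_{X_j}$ at close times $j<t$, using only the first $r$ such times if there are more. Call a close time $t$ *dependent* if $\operatorname{dist}(u_{X_t},F_t)\le\rho$.

The set $S_t=S(w,F_t,\rho)$ is determined by $Y$ and $X_{<t}$, and it satisfies

$$N\mu(S_t)\le C(r+\sqrt M+1)L\le CL^2\sqrt M.$$

A second application of Lemma 4, to the same coupling, gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\#\{\text{dependent times}\}\big]\le CL^{3/2}M^{1/4}.$$

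Choose $C_2$ so that the probability that $\mathcal G$ holds with more than $m$ dependent times is at most $1/16$.

*Constructing a feasible vector.* With probability at least $1/16$, the event $\mathcal G$ holds, at most $r$ times are close, and at most $m$ are dependent. Fix such an outcome. Let the $b_j$ be the labels at dependent times, and let the $a_i$ be the labels at the other close times, in order. These satisfy the hypotheses of Lemma 5.

The resulting vector $w+z$ has inner product at least $cL^{-2}M^{-1/4}$, in absolute value, with every label at a close time. With every other label of $X$, the absolute inner product is at least $1/2-1/4$. Also,

$$\|w+z\|^2\le2M+2r/L\le CM.$$

Multiplying $w+z$ by $CL^2M^{1/4}$ makes it feasible for $X$. By (1), $T<\vartheta_X\le CM^{3/2}L^4$. ∎

## 5. Polylogarithmic sampling for most coordinates

In this section we show that many samples can be needed only just before a rapid increase of $\varphi$. We begin by bounding the effect of adding a few vertices.

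**Lemma 6.** *If $\vartheta_B\le t$, where $t\ge1$, and $|A|\le k$, then $\vartheta_{B\cup A}\le(2k+1)^2t$.*

*Proof.* Take $w$ feasible for $B$ with $\|w\|^2\le t$. Following Bang (1951), choose signs $\zeta_i$ that maximize the norm of

$$w'=(k+1)w+\sum_{i\in A}\zeta_iu_i.$$

Reversing one sign cannot increase the norm, so $\zeta_i\langle w',u_i\rangle\ge1$ for $i\in A$. For $i\in B$, we have $|\langle w',u_i\rangle|\ge(k+1)-k$. Thus $w'$ is feasible for $B\cup A$, and $\|w'\|\le(2k+1)\sqrt t$. ∎

**Theorem 2.** *Let $0<\eta\le1$. There are at most $\log_2\vartheta$ intervals of the form $(a/(1+\eta),a]$ such that, for every $d$ outside them, the conclusion of Theorem 1 holds whenever*

$$s\ge C\,\frac{\log^3n}{\eta^2\varepsilon^2}.$$

*Proof.* Theorem 1 covers $d\ge n/4$. Let $d<n/4$ and $D=\lceil(1+\eta)d\rceil<n$.

Suppose that $\varphi(D)>2\varphi(d)$. Then $\varphi(d)<2^i<\varphi(D)$ for some integer $1\le i\le\log_2\vartheta$. Let $a_i$ be the largest integer with $\varphi(a_i)<2^i$. We have $d\le a_i\le D-1<(1+\eta)d$, so $d\in(a_i/(1+\eta),a_i]$. These are the excluded intervals.

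Now suppose that $\varphi(D)\le2\varphi(d)$. Let $\mathcal A=\{B:\vartheta_B\le2\varphi(D)\}$, and let $H(B)$ be the least number of vertices whose removal puts $B$ in $\mathcal A$. The family $\mathcal A$ is closed under taking subsets, so both $H(B)$ and $|B|-H(B)$ are increasing.

Write $\Pr_p$ and $\mathbb E_p$ for the law in which each vertex is included independently with probability $p$. Put $p=d/n$, $q=D/n$ and

$$\theta=\frac{q(1-p)}{p(1-q)}\ge1+\eta.$$

The functions $\mathbf 1_{\mathcal A}$ and $\theta^{H-|B|}$ are decreasing, and $H=0$ on $\mathcal A$. Harris's inequality gives

$$\mathbb E_q[\mathbf 1_{\mathcal A}\theta^{-|B|}]\ge\Pr\nolimits_q[\mathcal A]\;\mathbb E_q[\theta^{H-|B|}].$$

The density of $\Pr_p$ with respect to $\Pr_q$ is proportional to $\theta^{-|B|}$. Hence $\Pr_p[\mathcal A]\ge\Pr_q[\mathcal A]\,\mathbb E_p\theta^H$.

When the mean of a binomial variable is an integer, it is also a median (Kaas & Buhrman, 1980). By monotonicity, $\Pr_q[\mathcal A]\ge\frac12\Pr[B_D\in\mathcal A]\ge\frac14$, and therefore

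$$\Pr[H(B_d)\ge k]\le2\Pr\nolimits_p[H\ge k]\le8(1+\eta)^{-k}.$$

Take $k=\lceil2\log(8n^4)/\eta\rceil$. By Lemma 6, $\vartheta_{B_d}\le4(2k+1)^2\varphi(d)$ with probability at least $1-n^{-4}$. Lemma 2 now applies with $R=O(L^2/\eta^2)$. ∎

For instance, take $\eta=L^{-2}$. Then, for every $x\le n$, all but $O(\log n+x/\log n)$ of the first $x$ coordinates need only $O(\log^7n/\varepsilon^2)$ samples.

## 6. One-sided cones

In this section we treat the value computed by a smallest enclosing cone routine. Orient the labels to have positive inner product with an optimal vector $\mathbf c$ of Definition 1, and put

$$\vartheta_B^+=\min\{\|w\|^2:\langle w,u_i\rangle\ge1\text{ for all }i\in B\}.$$

Then $\vartheta_B\le\vartheta_B^+\le\vartheta$. Let $\varphi^+$ and $\hat\varphi^+$ be the corresponding feature and estimator.

**Theorem 3.** *For the one-sided value, the conclusion of Theorem 1 holds whenever $s\ge20(n/d)\log n/\varepsilon^2$. Moreover, for every $s$,*

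$$\mathbb E\Big(\frac{\hat\varphi^+(d)}{\varphi^+(d)}-1\Big)^2\le\frac n{ds}.$$

*For every $2\le d\le n/12$, there are a graph and an optimal labelling for which the left side is at least $cn/(ds)$.*

*Proof.* Lemma 1 gives $\vartheta_B^+\le(n/d)\varphi^+(d)$ for all $B$. The first claim follows from Lemma 2. The second follows from $\mathbb E(\vartheta^+_{B_d})^2\le(n/d)\varphi^+(d)^2$.

For the lower bound, let $k=\lfloor n/(2d)\rfloor\ge6$. Take an independent set $I$ of size $k$, and make every other vertex adjacent to all vertices. Label $I$ by $e_1,\dots,e_k$, where $e_0,\dots,e_k$ are orthonormal, and put

$$u_\pm=\frac1k\sum_{i=1}^ke_i\pm\sqrt{1-1/k}\;e_0.$$

Give one vertex outside $I$ the label $u_-$, and give the rest the label $u_+$. The vector $\sum_{i=1}^ke_i$ has squared norm $k$ and inner product one with every label. Since $\vartheta\ge|I|=k$, the labelling is optimal.

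The probability that $B_d$ contains both labels $u_+$ and $u_-$ lies between $d/(2n)$ and $d/n$. On this event $\vartheta^+_{B_d}=k$, because $\|(u_++u_-)/2\|^2=1/k$. Off this event, one of the two vectors

$$\sum_{i\in B_d\cap I}e_i\pm\frac{e_0}{\sqrt{1-1/k}}$$

shows that $\vartheta^+_{B_d}\le|B_d\cap I|+2$. Hence $\varphi^+(d)\le2kd/n+2\le3$, and

$$\operatorname{Var}\vartheta^+_{B_d}\ge\frac d{2n}(k-3)^2\ge\frac n{128d}.\qquad∎$$

## 7. Conclusion

We have reduced the number of samples per coordinate of the linear Lovász ϑ kernel from $O(n\log n/\varepsilon^2)$ to $\tilde O(\vartheta(G)^{1/3}/\varepsilon^2)$, with no change to the kernel or its estimator. Most coordinates need only polylogarithmically many samples. For one-sided cones the correct factor is $n/d$, so the freedom of signs in Definition 2 is essential to the cube-root bound.

All our bounds count evaluations of the Lovász value and do not address the cost of one evaluation. We have not shown that the exponent $1/3$ is optimal. It remains open whether polylogarithmically many samples also suffice inside the exceptional intervals of Theorem 2.
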